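\documentclass{article}
\usepackage{amssymb,amsmath}
\newcommand{\B}{\mathbb B}
\newcommand{\W}{\mathbb W}
\newcommand{\R}{\mathbb R}
\newcommand{\G}{\mathcal G}
\newcommand{\C}{\mathcal C}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}\ }

\begin{document}
\title{Estimating the Number of Components in a Mixture of Multilayer Perceptrons with Unconstrained Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consistency of penalized likelihood for mixtures of perceptrons is known for compact parameter sets. We remove all constraints on the network weights and the mixing probabilities, and prove almost sure results without any entropy or regularity hypothesis. With $d$ lags and true experts of $k$ hidden units, the critical penalty per component is exactly $\frac d2\lfloor k/2\rfloor\log n$. If the true experts may be narrower than the fitted ones, the parity of $k$ matters: BIC is consistent for even $k$ when the true variances are distinct, but it can be inconsistent for odd $k$ and $d>4k+6$. When BIC selects the number of experts and their widths together, it is consistent for every true model.
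\end{abstract}

\section{Introduction}

A time series that alternates between several dynamics can be fitted by a mixture of small networks, called experts. Their number is usually chosen by penalized likelihood. Building on Keribin (2000) and Gassiat (2002), Olteanu and Rynkiewicz (2008) proved that this estimate converges in probability for every penalty that is $o(n)$ and has diverging increments. They assume a compact parameter set, mixing probabilities bounded away from zero, and an entropy bound for the generalized scores. The last condition already fails when a fitted variance may exceed twice the largest true one, since the scores are then not square integrable.

Later work has relaxed other hypotheses. Gassiat and van Handel (2013) obtain strong consistency with no bound on the order, for i.i.d.\ location mixtures with bounded or slowly growing parameter sets. Nguyen and Nguyen (2025) need only Lipschitz components on a compact set, but their penalty must dominate $\log n$. Mendes (2026) treats least squares with dependent data, under a linearization condition which he checks on compact sets. These results do not apply to unbounded network weights. In that case Fukumizu (2003) showed that the likelihood ratio of a single perceptron with two redundant units is at least of order $\log n$. This is the order of BIC, so consistency depends on the constants.

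We compute these constants for mixtures. A superfluous expert can copy a true one and fit outliers with its spare units. It can take probability $n^{-1/2}$ and use all its units, at half the gain. Finally, two experts can pool their unpaired units by exchanging labels across a thin slab, and this last effect can defeat BIC.

Section 2 states the results and reduces the upper bound to a covering hypothesis. Section 3 verifies this hypothesis for perceptrons and proves the lower bound. Section 4 contains examples, including the failure of BIC. The conclusion lists what remains open.

\section{Penalized-likelihood estimate for the number of components}

\head{The model.}
A perceptron with $k\ge0$ units is a function $F(x)=\alpha_0+\sum_{l=1}^k\alpha_l\tanh(w_l\cdot x+b_l)$ on $\R^d$, with arbitrary real coefficients. With $Z_t=(Y_{t-1},\dots,Y_{t-d})$, we observe
\[Y_t=F^0_{X_t}(Z_t)+\sigma^0_{X_t}\epsilon_t,\qquad t\ge1.\tag{1}\]
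The $X_t$ are i.i.d.\ on $\{1,\dots,p_0\}$ with probabilities $\pi_i^0>0$, and the $\epsilon_t$ are i.i.d.\ standard normal. These sequences and $Z_1$ are independent, and $Z_1$ has a density, for instance the stationary one. The pairs $(F_i^0,\sigma_i^0)$ are distinct, and $k_i^0$ is the least number of units that represents $F_i^0$. To keep the likelihood finite, all standard deviations, true or fitted, are at least a fixed $\underline\sigma>0$.

\head{Construction of the criterion.}
An architecture is an unordered list $\kappa=(k_1,\dots,k_p)$. We write $|\kappa|=\sum k_j$ and $\kappa^0=(k_1^0,\dots,k_{p_0}^0)$. Let $\varphi_\sigma$ be the $\mathcal N(0,\sigma^2)$ density, and let $\G_\kappa$ be the set of conditional densities
\[g=\sum_{j=1}^pf_j,\qquad f_j(y|x)=\pi_j\varphi_{\sigma_j}(y-F_j(x)),\]
where $\pi_j\ge0$, $\sum\pi_j=1$, and $F_j$ has $k_j$ units. The true density is $g^0$. Put
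\[\ell_n(g)=\sum_{t=1}^n\log\frac{g(Y_t|Z_t)}{g^0(Y_t|Z_t)},\qquad\Lambda_n(\kappa)=\sup_{g\in\G_\kappa}\ell_n(g).\]
Given a common width $k$, write $\Lambda_n(p)$ for $\Lambda_n(k,\dots,k)$. The estimate $\hat p$ maximizes $\Lambda_n(p)-p\lambda_n$ over $1\le p\le P$. It does not depend on $g^0$. BIC corresponds to $\lambda_n=\frac12(k(d+2)+3)\log n$.

\head{Convergence of the estimate.}

\head{Theorem 1.}{\it Let $p_0<P$ and $k_i^0\le k$ for all $i$. Let $0\le\lambda_n=o(n)$ and $\lambda_n/\log n\to c\in[0,\infty]$.
\begin{itemize}
\item[(a)] Suppose that every $k-k_i^0$ is even, for instance zero, and put
\[c^*=\tfrac d2\max\{\lfloor k/2\rfloor,\ k-\min_ik_i^0\}.\]
Almost surely, $\hat p\to p_0$ if $c>c^*$, and $\hat p\to P$ if $c<c^*$.
\item[(b)] If the $\sigma_i^0$ are distinct and $c>d\lceil k/2\rceil$, then $\hat p\to p_0$ almost surely.
\item[(c)] Let $k$ be odd and let $Y$ be Gaussian white noise with standard deviation above $\underline\sigma$. If $c<dk/2+d/4$, then $\mathbb P(\hat p>p_0)\to1$.
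\end{itemize}}

Thus BIC is always consistent in case (a). For distinct variances it is consistent if $k$ is even or $d<2k+3$. In case (c) it is inconsistent if $d>4k+6$. For even $k$ the constant in (b) is optimal, by (a) applied to white noise.

\head{Theorem 2.}{\it Let $\hat\kappa$ maximize $\Lambda_n(\kappa)-(c_1|\kappa|+c_2p)\log n$ over a finite family containing $\kappa^0$. If $c_1>d/2$ and $c_2>0$, then $\hat\kappa\to\kappa^0$ almost surely. This includes BIC, for which $c_1=(d+2)/2$ and $c_2=3/2$. If $c_1<d/2$ and the family contains $\kappa^0$ with two units added to one expert, then almost surely $\hat\kappa\ne\kappa^0$ for large $n$.}

\medskip
Both theorems rest on bounds for $\Lambda_n$. An \emph{allocation} of $\kappa$ is a map $\iota:\{1,\dots,p\}\to\{0,\dots,p_0\}$ that takes all the values $1,\dots,p_0$ and satisfies $s_j:=k_j-k^0_{\iota(j)}\ge0$ whenever $\iota(j)\ge1$. Experts with $\iota(j)=0$ are called \emph{light}. Define
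\begin{align*}
c_-(\kappa)&=\max_\iota\Big\{d\sum_{\iota(j)\ge1}\Big\lfloor\frac{s_j}2\Big\rfloor+\frac d2\sum_{\iota(j)=0}\Big\lfloor\frac{k_j}2\Big\rfloor\Big\},\\
c_+(\kappa)&=\max_\iota\Big\{d\sum_\sigma\Big\lfloor\frac12\sum_{j:\,\sigma^0_{\iota(j)}=\sigma}s_j\Big\rfloor+\frac d2\sum_{\iota(j)=0}\Big\lfloor\frac{k_j}2\Big\rfloor\Big\},
\end{align*}
where $\sigma$ runs over the distinct values of the $\sigma_i^0$.

\head{Theorem 3.}{\it If $\kappa$ has no allocation, then $\limsup\Lambda_n(\kappa)/n<0$ almost surely. Otherwise, almost surely,
\[c_-(\kappa)\le\liminf\frac{\Lambda_n(\kappa)}{\log n}\le\limsup\frac{\Lambda_n(\kappa)}{\log n}\le c_+(\kappa).\]}

\head{Proof of Theorems 1 and 2.}
Architectures without an allocation, in particular those with $p<p_0$, are eventually rejected. In case (a), for $p\ge p_0$,
\[c_-=c_+=\tfrac d2\sum_i(k-k_i^0)+(p-p_0)c^*.\]
In case (b), the inequality $\lfloor ms/2\rfloor\le\lfloor s/2\rfloor+(m-1)\lceil s/2\rceil$ gives $c_+(p)-c_-(p_0)\le(p-p_0)d\lceil k/2\rceil$. In case (c), $\Lambda_n(1)/\log n\to d(k-1)/2$, and Proposition 3 in Section 4 concludes.

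If $\kappa\ne\kappa^0$ has an allocation, then $p\ge p_0$ and $|\kappa|\ge|\kappa^0|$, with at least one strict inequality. Moreover $c_+(\kappa)\le\frac d2(|\kappa|-|\kappa^0|)$. Finally $c_\pm(\kappa^0)=0$, and adding two units to an expert gives $c_-\ge d$. This proves Theorem 2. \hfill$\blacksquare$

\head{Notation for the proofs.}
We take $N/2<n\le N$, with $N$ a large power of 2, and put $L=\log N$. We write $A\lesssim A'$ if $A\le N^{o(1)}A'$, uniformly in the fitted parameters and the points considered, and $A\approx A'$ if this holds both ways. From now on $c$ and $C$ denote positive constants that may change from line to line.

Let $\bar\sigma=\max\sigma_i^0$, $\gamma=\varphi_{\bar\sigma}$ and $\mu=\gamma^{\otimes d}$. Choose $R=C_0\sqrt L$ so that $\gamma$ and all $g^0(\cdot|x)$ give mass at most $N^{-3}$ to $\{|y|>R\}$. Put $\B=[-R,R]^d$ and $\W=\B\times[-R,R]$. Almost surely, for large $N$, all $(Z_t,Y_t)$ with $t\le N$ lie in $\W$. Since the $F_i^0$ are bounded,
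\[g^0(y|x)\approx\gamma(y)\approx\gamma(y')\quad\text{for }y=O(R),\ |y-y'|\le2.\tag{2}\]
We measure discrepancies by
\[\psi(u,y)=\min\Big(\frac{u^2}{\gamma(y)},|u|\Big),\quad\Psi(\Delta)=\int\psi(\Delta(y),y)\,dy,\quad H_\Delta(x)=\Psi(\Delta(\cdot|x)).\]
The following bounds are immediate and will be used freely:
\[\Psi(\Delta+\Delta')\le4\Psi(\Delta)+4\Psi(\Delta'),\qquad\Psi(\Delta)\le\|\Delta\|_1\le\sqrt{\Psi(\Delta)}+\Psi(\Delta).\]
Let $\Delta$ be a sum of fitted terms $f_j$ minus a sum of true terms. If a term of $\Delta$ has $|F_j(x)|>R$ or $\sigma_j>R$, then a fifth of its mass lies outside $[-R,R]$. Since $\psi(u,y)\ge|u|-\gamma(y)$, such a term satisfies
\[\pi_j\le5H_\Delta(x)+10N^{-3}.\tag{3}\]

Our families of functions are definable in the real exponential field, which is o-minimal (Wilkie, 1996). Hence definable families of sets are VC classes, and their members have boundedly many connected components (van den Dries, 1998).

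\head{Lemma 1.}{\it Let $(u_\theta)$ be a definable family of real functions on $\R^{d+1}$. There is $V$ such that, for every probability $\nu$ on $\R^{d+2}$ and every $\delta\le1/2$, the family is covered by at most $\delta^{-V}$ cells $\C$ with
\[\nu\{(z,s):\inf\nolimits_\C u(z)<s<\sup\nolimits_\C u(z)\}\le\delta.\]}

\noindent\emph{Proof.} We use the distal cell decomposition (Basu, 2010; Chernikov, Galvin and Starchenko, 2020, Section 2). It provides a definable family of cells and an integer $v$ with the following property. Given $m\ge2$ points $(z,s)$, the parameter space is covered by at most $m^v$ cells, on each of which the $m$ statements ``$u_\theta(z)>s$'' have constant truth values.

To each cell attach the set of all $(z,s)$ for which the truth value is not constant. These sets form a definable family, hence a VC class. By the $\varepsilon$-net theorem (Haussler and Welzl, 1987), some $O(\delta^{-2})$ points meet all those of $\nu$-measure above $\delta$. Apply the decomposition to these points. \hfill$\blacksquare$

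\head{Lemma 2.}{\it Let $f$ be holomorphic and bounded by $C$ for $|\zeta-t_0|\le2\rho$, and let $J\subset[t_0-\rho,t_0+\rho]$ be an interval. If $\max_J|f|\ge N^{-5}$, then $|f|\ge\frac12\max_J|f|$ on a subinterval of $J$ of length $|J|/L^3$.}

\smallskip\noindent\emph{Proof.} On $J$, $f$ is within $N^{-6}$ of a Taylor polynomial $q$ of degree $O(L)$. Markov's inequality gives $|q'|\le CL^2|J|^{-1}\max_J|q|$ on $J$. \hfill$\blacksquare$

\medskip
The function $(g-g^0)(\cdot|x)$ is entire and uniformly bounded on $|\operatorname{Im}y|\le2$. So Lemma 2 and (2) give
\[\psi((g-g^0)(y|x),y)\lesssim H_{g-g^0}(x)+N^{-2},\qquad|y|\le R.\tag{4}\]

The next result replaces the entropy hypothesis of Olteanu and Rynkiewicz by a count of envelopes. Localization through envelopes is in the spirit of Gin\'e and Koltchinskii (2006).

\head{Proposition 1.}{\it Fix $\kappa$ and $\varepsilon\in(0,1/4)$, and let $\mathcal S_N=\{g\in\G_\kappa:\mu(H_{g-g^0})\le N^{-1+\varepsilon}\}$.
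\begin{itemize}
\item[(a)] If $\inf_{\G_\kappa}\int_{[0,1]^d}\|(g-g^0)(\cdot|x)\|_1dx>0$, then $\limsup\Lambda_n(\kappa)/n<0$ a.s.
\item[(b)] Assume \textbf{(HE)}: $\mathcal S_N$ is covered by $\lesssim N^a$ groups, each having a function $U$ such that $\int_\B U\,d\mu\lesssim N^{-1+2\varepsilon}$ and $H_{g-g^0}\le U$ on $\B$ for all $g$ in the group. Then $\limsup\Lambda_n(\kappa)/\log n\le a+C\varepsilon$ a.s., with $C$ independent of $\varepsilon$.
\end{itemize}}

\noindent\emph{Proof.} \emph{Three inequalities.} If $r\ge0$ and $\int r(x,y)g^0(y|x)dy\le e^{m(x)}$, the maximal inequality for supermartingales gives, with probability at least $1-e^{-s}$,
\[\sum_{t\le n}\log r(Z_t,Y_t)\le s+\sum_{t\le n}m(Z_t)\quad\text{for all }n.\tag{5}\]
Let $0\le u\le1$ vanish outside $\B$, and put $u_*=\int u(x)\prod_i\inf_zg^0(x_i|z)\,dx$. Then $u_*\approx\mu(u)$ and $u_*\ge c\int_{[0,1]^d}u$. For each fixed $A$, each of the following holds with probability at least $1-N^{-A}$:
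\begin{gather*}
\sum_{t\le N}u(Z_t)\le C_{A,\varepsilon}\quad\text{if }\mu(u)\le N^{-1-\varepsilon},\tag{6}\\
\sum_{t\le N/2}u(Z_t)\ge cNu_*-AL.\tag{7}
\end{gather*}
Indeed, for $t>d$, the mean of $u(Z_t)$ given $(Y_s)_{s<t-d}$ is at least $u_*$ and is $\lesssim\mu(u)$. Within a residue class modulo $d$, apply the exponential Markov inequality, with parameter $\varepsilon L/2$ for (6) and $-1$ for (7). We shall use these bounds for at most $N^C$ functions, and apply the Borel--Cantelli lemma along the powers of 2.

\emph{Localization.} The densities are uniformly bounded. By Lemma 1, $\G_\kappa$ is covered by $N^C$ \emph{fine} cells, for each of which $e'(x)=\int_{-R}^R(\sup g-\inf g)dy$ satisfies $\int_\B e'd\mu\le N^{-4}$. Also $e'\le CR$. Suprema and infima of continuous functions are Borel, so these quantities are measurable.

Let $\mathcal S\subset\G_\kappa$ and $h_g=1-\int\sqrt{gg^0}\,dy$. In each fine cell that meets $\mathcal S$, choose $g_1\in\mathcal S$. Apply (5) to $r=1_\W\sqrt{\sup g/g^0}$, with $m=-h_{g_1}+\sqrt{e'}$ on $\B$. By (6), $\sum\sqrt{e'(Z_t)}=o(L)$. Then (7) gives, almost surely for large $N$,
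\[\sup_{\mathcal S}\ell_n\le CL-cN\inf_{g\in\mathcal S}(h_g1_\B)_*.\]
Since $\|g-g^0\|_1^2\le8h_g$, this proves (a). By (2), $H_{g-g^0}\lesssim h_g+N^{-3}$. Hence eventually $\ell_n<0$ outside $\mathcal S_N$.

\emph{Inside a group.} By (4), each group has a function $E>0$ with $|g-g^0|\le E$ on $\W$ and $\int_\W\psi(E,y)\,dy\,d\mu\le N^{-1+3\varepsilon}$. Apply Lemma 1 to the functions $g-g^0$, with $\delta=N^{-5\varepsilon}$ and with $\nu$ proportional to $\min(E/g^0,1)\,d\mu\,dy\,ds$ on $\{(x,y)\in\W,\ |s|\le E\}$. This splits the group into at most $N^{5V\varepsilon}$ \emph{coarse} cells $\C$. For each of them, $D=\sup_\C g-\inf_\C g$ satisfies
\[e(x):=\int_{-R}^RD\min(E/g^0,1)\,dy\le CR,\qquad\int_\B e\,d\mu\le N^{-1-\varepsilon}.\]
By (6), $\sum_t(e+e')(Z_t)=o(L)$ for all coarse and fine cells at once.

Fix $g_1\in\C$ and let $\tau(x)=\int_{|y|>R}g_1dy$. Split $\W$ into $\W_1=\{E\le g^0/2\}$ and its complement $\W_2$. Let $q$ equal $g_1$ on $\W_1$, $\sup_\C g$ on $\W_2$, and 0 elsewhere. Since $\int_{\W_2}D\,dy\le2e$, we have $\int q\,dy\le1-\tau+2e$. So (5) gives, for all coarse cells of all groups,
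\[\ell_n(q)\le(a+(5V+1)\varepsilon)L-\sum_{t\le n}\tau(Z_t)+o(L).\tag{8}\]
The probability of failure is $\lesssim N^{-\varepsilon}$, which is summable.

Now take a fine cell $\C'$ and $g_2\in\C\cap\C'$. Put $\hat g=\sup_{\C\cap\C'}g$ and $v=1_{\W_1}(\hat g/g_1-1)$. For $g\in\C\cap\C'$ we have $\ell_n(g)\le\ell_n(q)+\sum v(Z_t,Y_t)$. On $\W_1$, $|v|\le2D/g^0\le2$, so $\int v^2g^0dy\le8e$. Since $g_1$ and $g_2$ have the same total mass,
\begin{align*}
\int vg^0dy&=\int_{\W_1}(\hat g-g_1)\,dy+\int_{\W_1}\frac{(\hat g-g_1)(g^0-g_1)}{g_1}\,dy\\
&\le(e'+2e+\tau)+2e.
\end{align*}
Hence $\int e^{\lambda v}g^0dy\le\exp(\lambda\tau+C_\lambda(e+e'))$ for each fixed $\lambda>0$. Apply (5) with $s=AL$ and $\lambda=A/\varepsilon$, where $A$ is large enough for a union bound over all pairs of cells. We get $\sum v(Z_t,Y_t)\le\varepsilon L+\sum\tau(Z_t)+o(L)$. Adding (8) proves (b). \hfill$\blacksquare$

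\section{Mixtures of multilayer perceptrons}

We now check (HE) with $a=c_+(\kappa)$. We first show that $H_\Delta$ can have a narrow peak only where two steep units meet. We then count the possible peaks, and finally decide how many units can be steep.

\head{Perceptrons along a segment.}
Let $\Phi$ be a sum of $m$ real exponentials $c_je^{\lambda_jt}$, and let $\mathsf T$ be the shift by $s>0$. The operator $\prod_j(1-e^{-|\lambda_j|s}\mathsf T^{\pm1})$, with the sign of $\lambda_j$ in each factor, annihilates $\Phi$. Its coefficient of $\mathsf T^0$ is at least 1. Therefore
\begin{align*}
|\Phi(t)|&\le2^m\max_{0<|l|\le m}|\Phi(t+ls)|,\tag{9}\\
|\Phi(t)|&\le2^me^{-\lambda s}\max_{1\le l\le m}|\Phi(t+ls)|\quad\text{if all }\lambda_j\ge\lambda>0.\tag{10}
\end{align*}
Inequality (9) is a crude form of the pointwise Remez inequality of Borwein and Erd\'elyi (2000). We also use their Bernstein inequality (1996): $|\Phi'(t)|\le2m\delta^{-1}\max_{[t-\delta,t+\delta]}|\Phi|$.

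Fix $B\ge2$. A unit $\tanh(wt+b)$ of one variable is \emph{regular} if $|w|\le B$ or if $wt+b$ does not change sign on $[-1,1]$.

\head{Lemma 3.}{\it There are $c,C$, depending only on $k$ and $B$, with the following property. Let $F$ have $k$ units, all regular except possibly one, $\tanh(wt+b)$. Suppose that $|F|\le\lambda$ on $[-1,1]$ outside a set of measure $c$. Then $F=G+\alpha\tanh(wt+b)$, where $|\alpha|\le C\lambda$ and $G$ is holomorphic and bounded by $C\lambda$ for $|\zeta|\le c$. If all units are regular, we may take $\alpha=0$.}

\smallskip\noindent\emph{Proof.} Suppose first that all units are regular. After sign changes, their arguments $u_l$ are at least $-B$ on $[-1,1]$. Then $Q=\prod(1+e^{-2u_l})$ lies in $[1,C]$ there, and $\Phi=QF$ is a sum of at most $m=2^k$ exponentials. For $|t|\le1/2$ and small $c$, some $s<1/(2m)$ puts all the points on the right of (9) outside the exceptional set. So $|\Phi|\le C\lambda$ on $[-1/2,1/2]$.

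Iterating the Bernstein inequality gives $|\Phi^{(r)}(0)|\le(4mr)^rC\lambda$. Hence $|\Phi|\le C\lambda$ on a small disc. On that disc each factor of $Q$ has modulus at least $1/2$: either $|w_l|\le2B+2$ and $|\operatorname{Im}u_l|\le\pi/4$, or $\operatorname{Re}u_l\ge1$. This settles the first case.

In general, let $\alpha$ be the output weight of the exceptional unit, and let $G$ be the rest of $F$. By the first case, $|G'|\le C_1(\lambda+|\alpha|)$ on $[-3\delta,3\delta]$, for a constant $\delta\le1/(12C_1)$. If $|w|\le2/\delta$ or $|b/w|>\delta$, the first case applies to $t\mapsto F(\delta t)$. Otherwise choose $t_\pm\in\pm[2\delta,3\delta]$ with $|F(t_\pm)|\le\lambda$. The values of the unit at these points differ by more than 1. So $|\alpha|\le2\lambda+(\lambda+|\alpha|)/2$, that is $|\alpha|\le5\lambda$. The first case then bounds $G$. \hfill$\blacksquare$

\medskip
Take $B$ larger than the norms of all true input weights. A unit on $\R^d$ is \emph{steep} if $|w|>B$. Its hyperplane \emph{crosses} a set if $w\cdot x+b$ takes both signs on that set.

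\head{Lemma 4.}{\it Let $\Delta$ be a sum of fitted terms minus a sum of true terms. Let $|z|\le1$, and suppose that at most one steep unit of $\Delta$ has a hyperplane crossing $x+[-1,1]z$. Then, for every $S\subset[-1,1]$ of measure at least $2-L^{-11}$,
\[H_\Delta(x)\lesssim\int_SH_\Delta(x+tz)\,dt+N^{-2}.\tag{11}\]}

\noindent\emph{Proof.} Call the right side $I$, and write $\Delta(t,y)$ for the restriction to the line. Suppose that $\sigma_j>R$, or that $|F_j|>R$ on a set of $t$ of measure above the constant $c$ of Lemma 3. Then $\pi_j\le CI$ by (3). Since $\Psi(f_j)\le\pi_j$, we may delete such terms. Lemma 3 applies to the others with $\lambda=R$. Their means are $O(R)$ near $t=0$, so the region $|y|>L^2$ carries mass at most $N^{-3}$ and can be ignored. At most one mean contains a term $\alpha\tanh(wt+b)$.

Suppose that there is no such term, or that $|w|\le L^6$. For $|\zeta|\le2L^{-7}$, all the means are holomorphic with imaginary part at most 1. So $\Delta(\zeta,y)$ is holomorphic and bounded. By Lemma 2, for each $y$, either $|\Delta(0,y)|<N^{-5}$, or $|\Delta(t,y)|\ge|\Delta(0,y)|/2$ on a subset of $S$ of measure $L^{-10}$. Integrating $\psi$ over $|y|\le L^2$ gives (11).

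Now let $|w|>L^6$. Let $\Delta_\pm$ be obtained by replacing the unit by $\pm1$. These functions are holomorphic and bounded for $|\zeta|\le2/L$. The interval $J_0=\{|wt+b|\le10L\}$ has length at most $20L^{-5}$. On one side of it $\Delta$ is within $N^{-6}$ of $\Delta_+$, and on the other side within $N^{-6}$ of $\Delta_-$. On $[0,1/L]$ and on $[-1/L,0]$, Lemma 2 produces subintervals of length $L^{-4}$, which is much larger than $|J_0|$. If $0\notin J_0$, the previous argument on the interval pointing away from $J_0$ gives (11). If $0\in J_0$, the two intervals give $\Psi(\Delta_\pm(0,\cdot))\lesssim I$.

It remains to interpolate between the two sides. Write $f^m=\pi_j\varphi_{\sigma_j}(\cdot-m)$ for the term concerned. At $t=0$ its mean $m$ lies between the values $m_\pm=O(R)$ used in $\Delta_\pm$. We know that $\Psi(f^{m_+}-f^{m_-})\lesssim I$, and we need $\Psi(f^m-f^{m_-})\lesssim I$. Put $\theta=\min(1,|m_+-m_-|)$ and use the identity
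\[|f^a-f^b|(y)=\max(f^a,f^b)(y)\Big(1-e^{-|a-b|\,|y-(a+b)/2|/\sigma_j^2}\Big).\]
It gives $\theta f^{m_\pm}\lesssim|f^{m_+}-f^{m_-}|$ outside the interval of radius 1 around $(m_++m_-)/2$. Translating this interval by 2 changes $f^{m_\pm}$ and $\gamma$ by factors $N^{o(1)}$. Hence $\Psi(\theta f^{m_\pm})\lesssim I$.

Since $\gamma$ is unimodal, $\gamma(y+m)\ge\min_\pm\gamma(y+m_\pm)$. Therefore $\Psi(\theta f^m)\le\Psi(\theta f^{m_+})+\Psi(\theta f^{m_-})\lesssim I$. Finally, the identity gives $|f^m-f^{m_-}|\lesssim\theta(f^m+f^{m_-})$ for $|y|\le L^2$. \hfill$\blacksquare$

\head{Counting the envelopes.}
We describe a hyperplane by $A(x)=a\cdot x+b$ with $|a|=1$. The distance between two hyperplanes is the Euclidean distance between the pairs $(a,b)$, up to sign. If this distance is $\rho$, then
\[\vol\{x\in2\B:|A_1(x)|\le s,\ |A_2(x)|\le s\}\lesssim\min(s,s^2/\rho).\tag{12}\]
The bound $s$ is clear, and it suffices when $\rho\le4s$. Let $\vartheta$ be the angle between the hyperplanes. If the set is not empty, then $\rho\le2s+CR\sin\vartheta$. So $\rho>4s$ forces $\sin\vartheta\gtrsim\rho$, and the volume is $\lesssim s^2/\sin\vartheta$.

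\head{Proposition 2.}{\it Fix $m$, and let $N^{1/4}\le T\le N$. Consider a family of functions $H:\R^d\to[0,1]$ with $\mu(H)\le1/T$. Suppose that each $H$ comes with at most $m$ hyperplanes, and satisfies (11), with $1/T$ in place of $N^{-2}$, on every segment with $|z|\le1$ that is crossed by at most one of them. Then there are $\lesssim T^{d\lfloor m/2\rfloor}$ functions $U$ with $\int_\B U\,d\mu\lesssim1/T$ such that each $H$ lies below one of them on $\B$.}

\smallskip\noindent\emph{Proof.} Discard the hyperplanes that miss $2\B$, and add arbitrary ones so as to have exactly $m$, all with $|b|\le CR$.

\emph{Labels.} If $m\le1$, we use a single label and retain no hyperplane. Otherwise let $\delta_i$ be the distance from hyperplane $i$ to a nearest other one. Let $D_i$ be the largest number $2^l/T$, $l\ge0$, not exceeding $\delta_i$, or $D_i=1/T$ if there is none. Put $r_i=\sqrt{D_i/T}$. Then $\delta_i<2D_i\lesssim1$ and $1/T\le r_i\le\min(D_i,1)$. By (12), for every $j\ne i$,
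\[\vol\{x\in2\B:|A_i(x)|\le4r_i,\ |A_j(x)|\le4r_i\}\lesssim1/T.\tag{13}\]

Repeatedly take an unprocessed $i$ with smallest $D_i$, together with a nearest neighbour $j$. Note that $D_j\le D_i$. If $j$ is already processed, process $i$ as a \emph{single}. Otherwise $D_j=D_i$, and we process $i$ and $j$ as a \emph{pair}. If $m$ is odd there is a single. In that case we \emph{drop} the last single and retain all other hyperplanes.

The label records the $D_i$, the steps of this procedure, and each retained hyperplane rounded to a fixed net of mesh $r_i/(CR)$, with $C$ large. The space of hyperplanes has dimension $d$. Given its neighbour, which is retained, a single has $\lesssim(D_i/r_i)^d\lesssim T^{d/2}$ possible roundings. A pair has $\lesssim r_i^{-d}(D_i/r_i)^d=T^d$. So there are $\lesssim T^{d\lfloor m/2\rfloor}$ labels.

\emph{A pointwise bound.} For $x\in\B$, put $\rho_i(x)=\max(|A_i(x)|,r_i)$ and
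\[K=K(x)=\{z:|z|\le1,\ |a_i\cdot z|\le\rho_i(x)\text{ for all retained }i\}.\]
This is a variant of the Macbeath region (see B\'ar\'any and Larman, 1988). Writing $\mu'$ for the density of $\mu$, we claim that
\[H(x)\,\mu'(x)\vol K(x)\lesssim1/T.\tag{14}\]
This is clear if $\vol K\lesssim1/T$. Since $\mu'\approx\mu'(x)$ on $x+K$, it also follows from
\[H(x)\lesssim\frac1{\vol K}\int_{x+K}H+\frac1T.\tag{15}\]
Let $K'$ be a symmetric convex body in the unit ball, and suppose that at most one hyperplane crosses $x'+K'$. Then (15) holds for $x'$ and $K'$. To see this, take $S=\{L^{-11}/2\le|t|\le1\}$ in (11) and average over $z\in K'$.

Call a retained $i$ \emph{close} if $|A_i(x)|<r_i$. The other retained hyperplanes do not cross $x+K/2$. If none is close, (15) follows. Otherwise let 1 be a close index with largest $r_i$. If $\rho_j(x)\le r_1$ for another retained $j$, then (13) gives $\vol K\lesssim1/T$. So we may assume that 1 is the only close index and that $K$ contains the ball of radius $r_1$. We may also assume that a dropped hyperplane $A_*$ crosses $x+K/2$, since otherwise (15) follows again.

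Put $\omega=\max_K|a_*\cdot z|$. Then $|A_*|\le2\omega$ on $x+K$. If $\omega\le2r_1$, then (13) gives $\vol K\lesssim1/T$. Suppose that $\omega>2r_1$, and take $z\in K$ attaining $\omega$. The vector $(a_1\cdot z)a_1$ has norm at most $r_1$, so it belongs to $K$. Hence $z_0=(z-(a_1\cdot z)a_1)/8$ satisfies
\[z_0\in K/4,\qquad a_1\cdot z_0=0,\qquad|a_*\cdot z_0|\ge\omega/16.\]
Only $A_*$ can cross $x+[-1,1]z_0$. Apply (11), omitting from $S$ the points within $L^{-11}/2$ of the zero of $A_*$. We obtain a point $x'$ of this segment with $H(x)\lesssim H(x')+1/T$ and $|A_*(x')|\ge L^{-11}\omega/32$. The set $x'+L^{-12}K$ lies in $x+K/2$, and only $A_1$ can cross it. This gives (15), and (14) is proved.

\emph{The envelope.} For each label fix one configuration, with bodies $K^\sharp(x)$. By the choice of the mesh, $K^\sharp(x)\subset2K(x)$ for every configuration with that label. So by (14) we may take $U=N^{o(1)}/(T\mu'\vol K^\sharp)$.

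Cut $\B$ into cubes of diameter at most 1, and subdivide according to the dyadic size of each $\rho_i^\sharp$. This gives $\lesssim1$ pieces. Each piece lies in $x+3K^\sharp(x)$ for each of its points $x$, so it contributes at most $3^d$ to $\int_\B dx/\vol K^\sharp(x)$. Hence $\int_\B U\,d\mu\lesssim1/T$. \hfill$\blacksquare$

\head{Identification without compactness.}
The next lemma quantifies the uniqueness theorem of Sussmann (1992). Reading units off their poles is a known device (Fefferman, 1994). Bioli et al.\ (2026) study related limits of tanh networks, also by clearing denominators.

\head{Lemma 5.}{\it Let $F^0$ have a minimal representation with $k_0$ units. Given $k$ and $c_0>0$, there are $\varepsilon_0>0$ and $B$ with the following property. If $F$ has $k$ units and $\vol\{x\in[0,1]^d:|F-F^0|\le\varepsilon_0\}\ge c_0$, then at least $k_0$ units of $F$ have $|w|\le B$.}

\smallskip\noindent\emph{Proof.} Otherwise take counterexamples $F_\nu$ with $\varepsilon_0=1/\nu$ and $B=\nu$. We pass to subsequences freely. Fewer than $k_0$ of the input weights converge, and the others tend to infinity with converging directions. Choose $z$ orthogonal neither to these directions nor to a true input weight. By minimality, on almost every line parallel to $z$, the true units are nonconstant and distinct up to sign.

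Remove an open neighbourhood of small measure of the exceptional lines. By Fubini's theorem, some remaining line $x_\nu+tz$ meets the set of the statement in length at least $c$, and we may assume $x_\nu\to x_\infty$. This intersection has boundedly many components. Hence
\[F_\nu(x_\nu+tz)-F^0(x_\infty+tz)\to0\]
uniformly on a fixed interval $J$. Shrink $J$ so that the arguments of the divergent units have no zero in it.

Write this difference as $U_\nu+S_\nu^++S_\nu^-$. Here $S^+$ (resp.\ $S^-$) collects the terms $\alpha(\tanh u-1)$, with $u>0$ on $J$, of the divergent units whose zero is to the right (resp.\ left) of $J$. The units of $U_\nu$ have bounded slopes. After multiplication by $\prod(1+e^{-2u})\in[1,2^k]$, $S^+$ becomes an exponential sum whose exponents all tend to $+\infty$. By (10), $|S^+|\le o(1)\|S^+\|_J$ outside the right third of $J$. Symmetrically, $|S^-|\le o(1)\|S^-\|_J$ outside the left third.

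Next, $U_\nu=\Phi_\nu/Q_\nu$, where $Q_\nu=\prod\cosh(w_lt+b_l)/\cosh b_l$ converges to an entire function $Q_\infty$ without real zeros. The exponential sum $\Phi_\nu$ solves a monic linear differential equation of fixed order with bounded constant coefficients. By compactness, its maximum on any fixed disc is at most a constant times its maximum on the middle third of $J$. Therefore
\[\|U_\nu\|_J\le o(1)(1+\|S^+\|_J+\|S^-\|_J).\]
The right and left thirds now give the same bound for $\|S^+\|_J$ and $\|S^-\|_J$. So all three norms tend to 0. Consequently $U_\nu\to0$ locally uniformly in $\mathbb C$, away from the zeros of $Q_\infty$.

If the slope of a unit tends to 0, or its bias to infinity, its poles leave every compact set. Write each other unit of $U_\nu$ as $\alpha\tanh((t-u)/v)$, where $(u,v)$ converges and $\lim v>0$. Its poles are $u+i\pi vq/2$ for odd $q$, with residue $\alpha v$. Group these units by the limit of $(u,v)$, and attach to each group the signed measure $\sum\alpha v\,\delta_{(u,v)}$.

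We show that all moments of these measures tend to 0, by induction on increasing $\lim v$. Fix a group. For every large prime $q$, its limiting pole of index $q$ can be shared only with groups of smaller $\lim v$. Indeed, sharing it with a group of larger $\lim v$ forces the ratio of the two limits to have reduced numerator $q$. Integrate $\zeta^rU_\nu(\zeta)$ on a small circle around this pole. By the induction hypothesis, the integral of $(u+i\pi vq/2)^r$ against the measure of our group tends to 0. Using $r+1$ values of $q$, all its moments of degree $r$ tend to 0.

But fewer than $k_0$ fitted units remain, so some group consists of one true unit alone. Its measure has constant nonzero mass, which is a contradiction. \hfill$\blacksquare$

\medskip
We take $\varepsilon_0$ smaller than half of every nonzero gap between the $\sigma_i^0$.

\head{Lemma 6.}{\it Let $g\in\G_\kappa$, $x\in\R^d$ and $I=H_{g-g^0}(x)+N^{-2}$. At the point $x$:
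\begin{itemize}
\item[(a)] $\Psi(f_j)\lesssim I+\pi_j^2$ for every $j$;
\item[(b)] $\pi_j^2\lesssim I$ if $\max(|F_j(x)-F_i^0(x)|,|\sigma_j-\sigma_i^0|)>\varepsilon_0$ for all $i$;
\item[(c)] for each true value $\sigma$, the terms of $g-g^0$ with standard deviation within $\varepsilon_0$ of $\sigma$ have a sum with $\Psi\lesssim I$.
\end{itemize}}

\noindent\emph{Proof.} It suffices to argue along a subsequence of an arbitrary sequence $(N,x,g)$ with $N\to\infty$. By (3), we may delete the terms with $|F_j(x)|>R$ or $\sigma_j>R$. Call the remainder $\Delta$. Represent each of its terms by the point (mean, variance).

Along a subsequence there is $a>0$ such that any two points are at distance either at most $N^{-a}$, or $\gtrsim1$. This defines clusters. In each cluster $h$ choose a base point $(m_h,v_h)$, true if possible, and let $\varphi_h$ be the corresponding density. Taylor's formula and the heat equation $\partial_v\varphi=\frac12\partial_y^2\varphi$ give, for a fixed $s$,
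\[\Delta_h=\sum_{l\le s}A_{h,l}\varphi_h^{(l)}+\rho_h,\qquad\int(1+|y|)^q|\rho_h|\,dy\lesssim N^{-4}\ \text{ for each fixed }q,\]
where $\Delta_h$ is the part of $\Delta$ in the cluster. We have $\|\Delta\|_1\le C\sqrt I$. Splitting integrals at $|y|=L^2$, each fixed moment of $\Delta$ is $\lesssim\sqrt I$ in absolute value.

Let $M_q$ be the matrix sending $(A_{h,l})$ to the moments of order at most $q$ of $\sum A_{h,l}\varphi_h^{(l)}$. Its entries are polynomials in the base points. For distinct base points, the functions $\xi^le^{m_h\xi+v_h\xi^2/2}$ are linearly independent. The algebraic sets $\{\det M_q^\top M_q=0\}$ decrease with $q$, so they stabilize. Hence, for some fixed $q$, this determinant vanishes only where two base points coincide.

A real polynomial with zero set $\mathcal Z$ has modulus at least $c\min(1,\operatorname{dist}(u,\mathcal Z))^C(1+|u|)^{-C}$ at $u$ (H\"ormander, 1958). Our base points have size $\lesssim1$ and mutual distances $\gtrsim1$. It follows that $|A_{h,l}|\lesssim\sqrt I$.

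For a true base point, $\int(\varphi_h^{(l)})^2/\gamma\le C$, and so $\Psi(\Delta_h)\lesssim I$. Subtracting the true clusters from $\Delta$ leaves a sum of nonnegative terms $f_j$. Each of these therefore has $\Psi(f_j)\lesssim I$, and hence $\pi_j^2\lesssim I$. This proves (b). A term in a true cluster has $\Psi(f_j)\le\int f_j^2/\gamma\le C\pi_j^2$, which completes (a). The sum in (c) consists of whole true clusters and of terms with $\Psi(f_j)\lesssim I$. \hfill$\blacksquare$

\head{Proof of Theorem 3, upper bounds.}
Take $c_0=1/(2\,p!)$, and choose $\varepsilon_0$ and $B$ so that Lemma 5 holds for all $F_i^0$ and all $k_j$. Say that expert $j$ \emph{matches} $i$ if $|\sigma_j-\sigma_i^0|\le\varepsilon_0$ and $|F_j-F_i^0|\le\varepsilon_0$ on a subset of $[0,1]^d$ of volume at least $c_0$. Such an expert has $k_j\ge k_i^0$, and at most $k_j-k_i^0$ of its units are steep.

We claim that if $\int_{[0,1]^d}\|g-g^0\|_1dx$ is small enough, there is an injection $i\mapsto j(i)$ with $j(i)$ matching $i$. Take a sequence for which this integral tends to 0. Along a subsequence, $\|g-g^0\|_1\to0$ for almost every $x$. For almost every $x$ the true pairs $(F_i^0(x),\sigma_i^0)$ are also distinct, by analyticity.

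Fix such an $x$. Terms whose mean or variance diverges tend to 0 pointwise, and finite normal mixtures are identifiable (Teicher, 1963). So, eventually, distinct fitted terms have means and standard deviations within $\varepsilon_0$ of those of the $p_0$ true terms. There are at most $p!$ injections, so one of them eventually works on a set of volume $c_0$. This proves the claim.

Put $\iota(j(i))=i$. Send every other expert to an index that it matches, or to 0 if there is none. This is an allocation. If $\kappa$ has no allocation, Proposition 1(a) therefore applies.

Otherwise let $g\in\mathcal S_N$ with $N$ large, and construct $\iota$ as above. A light expert satisfies the hypothesis of Lemma 6(b) on a set of volume at least $1-p_0c_0\ge1/2$. Hence $\pi_j^2\lesssim N^{-1+\varepsilon}$, and in particular
\[\pi_j\le N^{-1/2+\varepsilon}.\tag{16}\]
Write
\[g-g^0=\sum_\sigma\Delta_\sigma+\sum_{\iota(j)=0}f_j,\]
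where $\Delta_\sigma$ contains the true terms with $\sigma_i^0=\sigma$ and the experts allocated to them. The function $\Delta_\sigma$ differs from the sum in Lemma 6(c) only by light terms. So Lemma 6 shows that every piece $\Delta$ of this decomposition has $\mu(H_\Delta)\le N^{-1+2\varepsilon}$.

By Lemma 4, Proposition 2 applies to each piece:
\begin{itemize}
\item to $H_{\Delta_\sigma}/2$, with $T=N^{1-2\varepsilon}$ and $m$ the sum of the corresponding $s_j$;
\item to $N^{1/2-\varepsilon}H_{f_j}$ for light $j$, which is at most 1 by (16), with $T=N^{1/2-\varepsilon}$ and $m=k_j$.
\end{itemize}
Undo the normalizations and add the envelopes. There are boundedly many allocations, so (HE) holds with $a=c_+(\kappa)$. Apply Proposition 1(b) and let $\varepsilon\to0$.

\head{Proof of Theorem 3, lower bound.}
We use narrow bumps made of two units, as Fukumizu (2003) does. Let $y_n=\bar\sigma\sqrt{2(1-\varepsilon)\log n}$, and call $t\le n$ an \emph{outlier} if $Y_t\in[y_n,y_n+1]$. By (2), the conditional probability of an outlier is $n^{-1+\varepsilon+o(1)}$, and so is $g^0(Y_t|Z_t)$ at an outlier. By the Borel--Cantelli lemma, the number of outliers tends to infinity almost surely.

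Any $d+1$ of the $Z_t$ are almost surely affinely independent. Indeed, the relevant determinant is a polynomial in observations that have a joint density. It is nonzero at $Y_t=2^t+\dots+(d+1)^t$, by the generalized Vandermonde determinant. So the inputs of any $d$ outliers lie on a hyperplane $\{A=0\}$ containing no other input. As $\lambda\to\infty$,
\[y_n\frac{\tanh(\lambda A+1)-\tanh(\lambda A-1)}{2\tanh1}\longrightarrow y_n1_{\{A=0\}}.\tag{17}\]

Fix an allocation with $q$ light experts. Give each light expert mean 0, standard deviation $\bar\sigma$ and probability $n^{-1/2}$. Let the others copy their true experts, sharing the probabilities $(1-qn^{-1/2})\pi_i^0$ equally. The resulting density $\tilde g$ satisfies $\tilde g/g^0=1+qn^{-1/2}\xi_t$ at time $t$, where $\xi_t=\gamma(Y_t)/g^0(Y_t|Z_t)-1\ge-1$.

The $\xi_t$ are martingale differences with bounded conditional fourth moments. So, almost surely, $\sum_{t\le n}\xi_t=o(\sqrt n\log n)$ and $\sum_{t\le n}\xi_t^2=O(n)$. Since $\log(1+u)\ge u-u^2$ for $u\ge-1/2$, we get $\ell_n(\tilde g)\ge-o(\log n)$. Each outlier contributes $o(1)$ to $\ell_n(\tilde g)$.

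Now spend every spare pair of units on a bump (17), using disjoint sets of $d$ outliers. In the limit, only these outliers are affected. Each of them gains at least $(1-\varepsilon-o(1))\log n$ if its expert is a copy, and $(\frac12-\varepsilon-o(1))\log n$ if its expert is light. Letting $\varepsilon\to0$ gives the bound $c_-(\kappa)$. \hfill$\blacksquare$

\section{Some examples}

\subsection{Two experts of odd width}

The following construction shows that $c_-$ is not always the limit. It uses the known fact that a two-component normal mixture can match a normal law in its first three moments (see Ho and Nguyen, 2016). The proof is a truncated second moment argument, as is standard in signal detection (Ingster and Suslina, 2003).

\head{Proposition 3.}{\it Let $k$ be odd, and let $(Y_t)_{t\ge1-d}$ be Gaussian white noise with standard deviation above $\underline\sigma$. For every $\varepsilon>0$, with probability tending to 1,
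\[\Lambda_n(k,k)\ge\big(d(k-1)+\tfrac34d-\varepsilon\big)\log n.\]}

\noindent\emph{Proof.} Rescale so that the variance is 1. Put $a=n^{-1/8}/\log n$, $\tau^2=1-a^2$, $h_\pm=\varphi_\tau(\cdot\mp a)$ and $h=(h_++h_-)/2$. Gaussian integration gives
\[\int\frac{h^2}{\varphi_1}=(1-a^4)^{-1/2}e^{-a^4/(1-a^4)}\cosh\frac{a^2}{1-a^4}=1+O(a^8).\]
Since $na^8\to0$, we have $\sum_{t\le n}\log(h/\varphi_1)(Y_t)\to0$ in probability. Moreover, the law of the sample is at vanishing total variation distance from the law $\mathbb Q$ of an i.i.d.\ sample from $h$.

Consider a slab $S=\{0<A<\omega\}$. Take two experts with probabilities $1/2$, standard deviation $\tau$, and means $a\operatorname{sign}A$ and $-a\operatorname{sign}(A-\omega)$. Each mean is a limit of single units. The mixture equals $h$ outside $S$. Inside $S$ it equals $h_+=h(1+\xi)$, where $\xi(y)=\tanh(ay/\tau^2)$. Its likelihood ratio with respect to $\mathbb Q$ is
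\[\mathcal L_S=\prod_{t\le n}\big(1+1_S(Z_t)\xi(Y_t)\big).\]
Note that $\int\xi h=0$ and $v:=\int\xi^2h\sim a^2$.

Fix $\beta,\delta>0$ with $\beta+\delta<d(\frac34-\delta)$. Put $w=2\beta\log n/(nv)=n^{-3/4+o(1)}$. Choose $M=n^{d(3/4-\delta)+o(1)}$ hyperplanes with $|b|\le1$ and mutual distances at least $n^\delta w$. Thicken each one to a slab with $\mathbb Q(Z_t\in S)=w$. The thickness is then of order $w$. By (12), two distinct slabs satisfy $\mathbb Q(Z_t\in S\cap S')\le wn^{-\delta+o(1)}$.

Under $\mathcal L_S\,d\mathbb Q$, the probability that $Z_t\in S$, given $(Y_s)_{s<t-d}$, is $(1+o(1))w$. This holds because $\xi=o(1)$ for $|y|\le\log n$, and larger $y$ have negligible mass. By Chebyshev's inequality in each residue class modulo $d$, the slab is visited $(1+o_{\mathbb P}(1))nw$ times. Each visit adds to $\log\mathcal L_S$ a term with conditional mean $(1+o(1))v/2$ and variance $O(v)$. So $\log\mathcal L_S/\log n\to\beta$ in probability under this law, uniformly in $S$.

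For $S\ne S'$, normalizing the product at each step gives $\mathbb E_{\mathbb Q}\mathcal L_S\mathcal L_{S'}=\tilde{\mathbb E}(1+v)^\nu$. Here $\nu$ counts the visits to $S\cap S'$, and the transition densities under $\tilde{\mathbb E}$ are at most $4h$. H\"older's inequality over the residue classes bounds this expectation by
\[(1+v)^d\exp\big(Cnv\,wn^{-\delta+o(1)}\big)=1+o(1).\]
Consequently $W=M^{-1}\sum_S\mathcal L_S1\{n^{\beta-\delta}\le\mathcal L_S\le n^{\beta+\delta}\}$ satisfies
\[\mathbb E_{\mathbb Q}W\to1,\qquad\mathbb E_{\mathbb Q}W^2\le n^{\beta+\delta}/M+1+o(1)=1+o(1).\]
Thus $W\to1$ in probability. With probability tending to 1, under $\mathbb Q$ and hence under the true law, some slab has $\mathcal L_S\ge n^{\beta-\delta}$. The exponent can be taken arbitrarily close to $3d/4$.

Each expert still has $k-1$ units. Spend them on bumps (17). These change the terms of $d(k-1)$ outliers from $O(1)$ to at least $(1-\varepsilon'-o(1))\log n$, with $\varepsilon'$ arbitrarily small. \hfill$\blacksquare$

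\medskip
For instance, with one unit per expert and eleven lags, BIC rejects white noise with probability tending to 1. The construction uses probabilities $1/2$, so a lower bound $\eta\le1/2$ on the mixing probabilities does not prevent this.

\subsection{A lower bound on the mixing probabilities}

Suppose that $k_i^0=k$ for all $i$, and impose $\pi_j\ge n^{-\beta}$ with $\beta>0$. If $\beta<1/2$, then (16) excludes light experts for small $\varepsilon$. In that case (HE) holds with $a=0$, and every penalty $\lambda_n=c\log n$ with $c>0$ is strongly consistent. If $\beta\ge1/2$, our lower bound construction is admissible, and the critical constant remains $\frac d2\lfloor k/2\rfloor$. So the critical constant jumps at $\beta=1/2$.

\subsection{The architecture used for the laser series}

Olteanu and Rynkiewicz (2008) fit experts with $d=10$ and $k=5$. If the true experts have full width, the critical penalty per component is $10\log n$. The penalty $\frac12\log n$ per component, which their theorem allows under its constraints, then selects $P$ once these constraints are removed. The full BIC charges $31.5\log n$, which also exceeds the bound $30\log n$ of Theorem 1(b).

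\section{Conclusion and future work}

For mixtures of tanh perceptrons, strong consistency needs no compactness, no lower bound on the mixing probabilities and no entropy hypothesis. It does in general need a penalty of order $\log n$, whereas the constrained setting of Olteanu and Rynkiewicz allows smaller ones. Theorem 1(a) gives the exact constant. Theorem 2 settles the joint selection of experts and hidden units, which those authors proposed as an open problem.

Several questions remain. For odd $k$ and distinct variances, we only know that the best constant valid for all true models lies between $dk/2+d/4$ and $dk/2+d/2$. Theorem 1 does not cover the boundary $c=c^*$, nor tied variances combined with odd $k-k_i^0$. Our family of candidate architectures is finite, and mixing probabilities that depend on the input are not treated.

\section*{References}
{\footnotesize\parindent0pt\parskip2pt
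B\'ar\'any, I., Larman, D. (1988). Convex bodies, economic cap coverings, random polytopes. \emph{Mathematika} 35.

Basu, S. (2010). Combinatorial complexity in o-minimal geometry. \emph{Proc. London Math. Soc.} 100.

Bioli, I., Gonnella, I. C., Marcati, C., Pichi, F. (2026). Irreducible shallow tanh neural networks are a manifold. arXiv:2611.30553.

Borwein, P., Erd\'elyi, T. (1996). A sharp Bernstein-type inequality for exponential sums. \emph{J. Reine Angew. Math.} 476.

Borwein, P., Erd\'elyi, T. (2000). Pointwise Remez- and Nikolskii-type inequalities for exponential sums. \emph{Math. Ann.} 316.

Chernikov, A., Galvin, D., Starchenko, S. (2020). Cutting lemma and Zarankiewicz's problem in distal structures. \emph{Selecta Math.} 26.

van den Dries, L. (1998). \emph{Tame Topology and O-minimal Structures}. Cambridge University Press.

Fefferman, C. (1994). Reconstructing a neural net from its output. \emph{Rev. Mat. Iberoamericana} 10.

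Fukumizu, K. (2003). Likelihood ratio of unidentifiable models and multilayer neural networks. \emph{Ann. Statist.} 31.

Gassiat, E. (2002). Likelihood ratio inequalities with applications to various mixtures. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 38.

Gassiat, E., van Handel, R. (2013). Consistent order estimation and minimal penalties. \emph{IEEE Trans. Inform. Theory} 59.

Gin\'e, E., Koltchinskii, V. (2006). Concentration inequalities and asymptotic results for ratio type empirical processes. \emph{Ann. Probab.} 34.

Haussler, D., Welzl, E. (1987). $\varepsilon$-nets and simplex range queries. \emph{Discrete Comput. Geom.} 2.

Ho, N., Nguyen, X. (2016). Convergence rates of parameter estimation for some weakly identifiable finite mixtures. \emph{Ann. Statist.} 44.

H\"ormander, L. (1958). On the division of distributions by polynomials. \emph{Ark. Mat.} 3.

Ingster, Yu., Suslina, I. (2003). \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.

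Keribin, C. (2000). Consistent estimation of the order of mixture models. \emph{Sankhy\=a A} 62.

Mendes, E. F. (2026). Consistent order selection under non-identifiability and dependence. arXiv:2609.23220.

Nguyen, H. D., Nguyen, T. (2025). Modifications of the BIC for order selection in finite mixture models. arXiv:2506.20124.

Olteanu, M., Rynkiewicz, J. (2008). Estimating the number of components in a mixture of multilayer perceptrons. arXiv:0804.0658.

Sussmann, H. (1992). Uniqueness of the weights for minimal feedforward nets with a given input-output map. \emph{Neural Networks} 5.

Teicher, H. (1963). Identifiability of finite mixtures. \emph{Ann. Math. Statist.} 34.

Wilkie, A. (1996). Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. \emph{J. Amer. Math. Soc.} 9.
\par}
\end{document}
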